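# Exact Simulation and Unbiased Estimation for the Three-Dimensional Ginzburg–Landau Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we study Monte Carlo methods for the scalar Ginzburg–Landau field on the three-dimensional unit torus, also called the $\Phi^4_3$ measure. This measure is a renormalized limit of lattice models and is singular with respect to the Gaussian free field. We construct an algorithm which samples it exactly, for every coupling $\lambda>0$ and mass parameter $\mu\in\mathbb R$. There is no burn-in, time-step or lattice bias. In the real-number model of computation, and for any fixed $\delta>0$, the expected cost of the first $n$ wavelet coefficients is at most a polynomial in $\lambda+\lambda^{-1}+|\mu|$ plus $\mathcal O(n^{1+\delta})$. This yields unbiased estimators with finite variance and finite expected cost for two classes of efficiently computable observables: square-integrable functions of finitely many Fourier modes, and Lipschitz functions on a Sobolev space of order below $-2$. The constants are large, and the result is theoretical.

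**Key words**: Exact simulation, unbiased estimation, Ginzburg–Landau model, renormalization, Langevin dynamics

**AMS subject classifications**: 65C05, 60G60, 81T08, 82B80

## 1 Introduction

We consider the probability measure on real fields over the three-dimensional torus whose formal density is proportional to
$$\exp\Big\{-\int\big(\tfrac12|\nabla\phi|^2+\lambda\phi^4+a\phi^2\big)\,dx\Big\}.$$
It is defined by placing the field on a lattice and sending the spacing to zero, while $a\to-\infty$ at a prescribed rate [15, 23]. The objective of this article is to sample the limiting measure exactly, and so to estimate its expectations without bias at finite expected cost.

A standard simulation of this model has three biases. They come from stopping a Markov chain, from discretizing time and from discretizing space. Couplings remove the first [12, 17]. Ruzayqat, Chada and Jasra [27] remove the first two, under assumptions on the coupled chains, by randomizing the step size of underdamped Langevin dynamics. Their largest example is the three-dimensional Ginzburg–Landau functional, which they replace by a model on $10^3$ sites. The third bias therefore remains.

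The usual ways of removing it meet obstacles. Randomized multilevel methods [1, 16, 26] need the variance of level differences to decay faster than their cost grows. On a grid of $N^3$ sites this asks for a root mean square coupling error below $N^{-3/2}$, for a field that is only a distribution. Exact simulation of diffusions [6] uses a density with respect to a Gaussian measure, and the $\Phi^4_3$ measure has no density with respect to the free field [2].

Some related results are known. Bauerschmidt and Dagallier [4] prove a log-Sobolev inequality that is uniform in the lattice spacing, which controls burn-in. Barashkov and Gubinelli [2] represent the measure by a density with respect to a shifted free field, with local $L^p$ bounds for some $p>1$. Multilevel and multiscale samplers for lattice models appear in [18, 20, 29]. We know of no earlier exact sampler for the continuum measure, and of no general unbiased estimator for it with finite variance and finite expected cost.

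### 1.1 Contributions

Our main result, Theorem 3.1, is an exact sampler whose expected cost is almost linear in the number of coefficients requested and polynomial in the parameters. It needs no smallness condition and no assumption on mixing or meeting times. In particular it covers the double-well regime.

The sampler draws wavelet coefficients one at a time, from conditional laws given by perturbation theory of a fixed high order. Perturbation theory is accurate only for moderate fields. The main new step is an explicit diffeomorphism, built from a maximum principle for the Langevin drift, which produces the missing large fields from moderate ones with uniformly tiny weights. Consequently every correction can be triggered by an independent coin of known small probability. The last correction is known in advance, so an infinite accept–reject procedure is decided in finite expected time.

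Several ingredients come from earlier work:

- Truncated cumulants with a split into small and large fields are due to Benfatto et al. [5]. Wavelet coordinates go back to Battle and Federbush, see [3]. Our inductive bounds follow the idea of Polchinski [24].
- The maximum principle was used to control the $\Phi^4_3$ dynamics by Moinat and Weber [22], and combined with flow equations in [9]. Our decomposition of the large fields is a Kac tower [19].
- Sampling the last exceptional level first is inspired by [7]. For expensive tests that are rarely performed, see [8, 13].
- The initial draw combines the Simon–Griffiths construction [28] with perfect sampling of Ising ferromagnets [10, 14, 25].

### 1.2 Outline

Section 2 defines the model and the algorithm. Section 3 states the results and Section 4 concludes. Appendix A contains the proofs and Appendix B two subroutines.

## 2 Approach

We first fix notation and define the target. We then introduce the coordinates in which the sampler works and describe its steps.

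### 2.1 Notations

Let $\mathbb T=(\mathbb R/\mathbb Z)^3$, with distance $|x-y|$ and $L^2$ inner product $\langle\cdot,\cdot\rangle$. The grid of spacing $2^{-l}$ is $\Lambda_l$, its uniform probability measure is $\sigma_l$, and its nearest-neighbour Laplacian, scaled by $4^l$, is $\Delta_l$. The Sobolev space of order $-s$ is $\mathcal H^{-s}$.

We write $\mathsf F_l$ for the real trigonometric polynomials with frequencies $p\in\mathbb Z^3$, $|p|_\infty\le2^{l+1}$. The standard Gaussian measure in any finite dimension is $\gamma$. We write $\xi_{1:n}=(\xi_1,\dots,\xi_n)$, and $u\otimes v$ for the operator with kernel $u(x)v(y)$.

Constants $C$ may change between appearances and may depend on the exponents $s,j,\delta$ used below. They never depend on $\lambda$, $\mu$, levels or indices.

### 2.2 Framework

Fix $\lambda>0$ and $\mu\in\mathbb R$, and put $\Theta=2+\lambda+\lambda^{-1}+|\mu|$. Let $\mathcal C_L$ be the Green function of $1-\Delta_L$ with respect to $\sigma_L$, and set
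$$c_L=\mathcal C_L(0),\qquad b_L=\int\mathcal C_L^3\,d\sigma_L,\qquad a_L=\mu-6\lambda c_L+48\lambda^2b_L.$$
The lattice model on $\mathbb R^{\Lambda_L}$ is
$$\nu_L(d\phi)\propto\exp\Big\{-\int\big[\tfrac12\phi(1-\Delta_L)\phi+\lambda\phi^4+a_L\phi^2\big]d\sigma_L\Big\}d\phi.\tag{2.1}$$
These are the standard counterterms, as in [4] after renaming the parameters. The $\Phi^4_3$ measure $\nu$ is the law of the random distribution whose Fourier coefficients are the joint limits in law of those of (2.1). The limit is known to exist, and Lemma A.6 derives this again.

### 2.3 Wavelet Coordinates and Effective Potentials

We use the real tensor-product Meyer wavelets [21], with smooth Fourier transforms given piecewise by elementary functions. The Fourier transform $\chi$ of the scaling function is even, equals one for $|p|_\infty\le1/3$, vanishes for $|p|_\infty\ge2/3$, and satisfies $\sum_{z\in\mathbb Z^3}\chi(p+z)^2=1$. The Fourier transforms of the seven mother wavelets are supported in $1/3\le|p|_\infty\le4/3$.

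Periodization gives an orthonormal basis $\psi_1=1,\psi_2,\dots$ of $L^2(\mathbb T)$. The indices $8^l<n\le8^{l+1}$ form *level* $l$, and $\psi_n$ then has scale $2^{-l}$ and centre $x_n\in\Lambda_l$. We include $n=1$ in level $0$. The first $8^L$ functions span the same space as the orthonormal scaling functions indexed by $\Lambda_L$.

Put $u_n=(1-\Delta)^{-1/2}\psi_n$. For $n\le8^L$, define $u_n^L$ by applying to $\psi_n$ the Fourier multiplier
$$m_L(p)=\chi(2^{-L}p)\Big(1+4^{L+1}\sum_{i=1}^3\sin^2(\pi2^{-L}p_i)\Big)^{-1/2}.$$
At level $l$, both $u_n$ and $u_n^L$ lie in $\mathsf F_l$. For a finite vector $\xi$ let
$$\phi_\xi=\sum_n\xi_nu_n,\qquad\phi^L_\xi=\sum_n\xi_nu_n^L,\qquad|\xi|_l=2^{-l/2}\|\phi_\xi\|_\infty.$$

Define formal power series $V_n^L=\sum_{j\ge1}g^jV^L_{n,j}$, for $n\le8^L$, by
$$V^L_{8^L}(\phi)=g\lambda\int(\phi^4-6c_L\phi^2)\,d\sigma_L+g^2(\mu+48\lambda^2b_L)\int\phi^2\,d\sigma_L,\tag{2.2}$$
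$$V^L_{n-1}(\phi)=-\log\int e^{-V_n^L(\phi+tu_n^L)}\gamma(dt)+\log\int e^{-V_n^L(tu_n^L)}\gamma(dt).\tag{2.3}$$
Each $V^L_{n,j}$ is an even polynomial in $\phi$, of degree at most $4j$, which vanishes at zero. The *effective potentials* are
$$W_n^L(\xi)=\sum_{j=1}^{40}V^L_{n,j}(\phi^L_\xi),\qquad W_n(\xi)=\lim_{L\to\infty}W_n^L(\xi),\qquad\xi\in\mathbb R^n.$$
The limit exists by Lemma A.2. The order 40 has no significance beyond being large enough. By Lemma A.1, in the coordinates $\xi$ we have $\nu_L\propto e^{-W^L_{8^L}}\gamma$.

### 2.4 Method

#### 2.4.1 Overall Strategy

Let $l_*$ be the least integer with $2^{l_*}\ge C_*\Theta^4$, where $C_*$ is a large absolute constant. For $l\ge l_*$ and $\xi\in\mathbb R^{8^l}$ define
$$H_l(\xi)=\log\int\cosh(2^{-l/2}\phi_\xi)\,d\sigma_{2l},\qquad\mathsf B_l=\{H_l\le l^2\},$$
$$S_l(\xi)=\tfrac12\sum_n\xi_n^2+W_{8^l}(\xi),\qquad\pi_l(d\xi)\propto\mathbb I_{\mathsf B_l}(\xi)e^{-S_l(\xi)}d\xi.$$
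The function $H_l$ is a smooth convex substitute for $|\xi|_l$. As $l\to\infty$, the marginals of $\pi_l$ converge to those of the coordinates of $\nu$.

We construct sub-Markov kernels $K_l$ such that $\pi_lK_l$ is proportional to $\pi_{l+1}$. Outside a rare event that is independent of the state, $K_l$ only appends coordinates.

A superscript $L$ on any object defined from $W_n$ means that $W_n$ is replaced by $W_n^L$. The value $L=\infty$ means no replacement.

#### 2.4.2 Adding a Level

Let $r_l=\theta l^2$, where $\theta$ is a small absolute constant fixed in Section A.1. For $n$ of level $l$ and $\xi\in\mathbb R^{n-1}$ put
$$D_n(\xi,t)=W_n(\xi,t)-W_n(\xi,0),\qquad z_n(\xi)=\int_{|t|\le r_l}e^{-D_n(\xi,t)}\gamma(dt).$$
The Markov kernel $E_l$ appends the coordinates of level $l$ in order. It draws $\xi_n$ from the law proportional to $e^{-D_n(\xi_{1:n-1},t)}\gamma(dt)$ on $[-r_l,r_l]$. Thus it maps $\mathsf B_l$ into
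$$\mathsf A_{l+1}=\mathsf B_l\times[-r_l,r_l]^{7\cdot8^l},$$
which is a subset of $\mathsf B_{l+1}$ by (A.3). On $\mathsf A_{l+1}$ define
$$\log w_l(\xi)=\sum_{n\text{ of level }l}\Big[\log\frac{z_n(\xi_{1:n-1})}{z_n(0)}-W_n(\xi_{1:n-1},0)+W_{n-1}(\xi_{1:n-1})\Big].\tag{2.4}$$
Multiplying the conditional densities and telescoping the potentials gives
$$\mathbb I_{\mathsf A_{l+1}}\pi_{l+1}\ \propto\ w_l\cdot(\pi_lE_l).\tag{2.5}$$

#### 2.4.3 Correcting a Level

Two errors remain. The weight $w_l$ is not exactly one, and $\mathsf B_{l+1}\setminus\mathsf A_{l+1}$ has not been reached. Put
$$\kappa_l=48\lambda2^ll^4,\qquad Q_l=\kappa_l(\kappa_l+1-\Delta)^{-1},\qquad M_l=\big(\langle\psi_i,(1-Q_l)\psi_j\rangle\big)_{i,j\le8^l}.$$
The matrix $M_l$ is symmetric, with spectrum in $(0,1]$. It is chosen so that the mean $\xi-M_l\nabla S_l(\xi)$ of a preconditioned overdamped Langevin step shrinks large fields in the supremum norm. To reach those fields we use the expanding map
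$$T_l(\xi)=\xi+M_l\nabla H_l(\xi).$$
For $\xi\in\mathsf A_l$, set $J_{l,0}=1$ and, for $m\ge1$,
$$J_{l,m}(\xi)=\mathbb I\{T_l\xi,\dots,T_l^m\xi\in\mathsf B_l\setminus\mathsf A_l\}\,e^{S_l(\xi)-S_l(T_l^m\xi)}\det\nabla T_l^m(\xi).$$

Define $\alpha_l\in[2^{-13l-1},2^{-13l}]$ and $\beta_l$ by
$$1-\alpha_l=\frac{1-2^{-13l}}{1-2^{-13(l+1)}},\qquad\beta_l=1-\tfrac34\alpha_l.$$
The *correction* of $\xi\in\mathsf A_{l+1}$ draws $m\ge0$ with probability $2^{-m-1}$. It then moves to $T_{l+1}^m\xi$ with probability
$$\mathsf p_0=\frac{2\{\beta_lw_l(\xi)-1+\alpha_l\}}{\alpha_l},\qquad\mathsf p_m=\frac{2^{m+1}\beta_lw_l(\xi)J_{l+1,m}(\xi)}{\alpha_l}\quad(m\ge1),\tag{2.6}$$
and rejects otherwise. The kernel $K_l$ applies $E_l$ and then, with probability $\alpha_l$, the correction.

#### 2.4.4 Final Methodology and Estimator

Let $I_l$, $l\ge l_*$, be independent Bernoulli variables with means $\alpha_l$. Let $R$ be the least $l\ge l_*$ such that $I_i=0$ for all $i\ge l$. Then $\mathbb P(R>l)=2^{-13l}$ for $l\ge l_*$. Given $R>l_*$, we have $I_{R-1}=1$, and the earlier indicators keep their original joint law. The whole sequence can therefore be drawn in finite time.

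> **Algorithm 1: Exact simulation of $\nu$.**
>
> **Input**: $\lambda,\mu$.
>
> 1. Draw $R$ and $(I_l)$. Independently draw $\xi\sim\pi_{l_*}$, as in Lemma A.8.
> 2. For $l=l_*,\dots,R-1$, extend $\xi$ by Algorithm 2 and, if $I_l=1$, correct it by Algorithm 3. On a rejection, return to step 1.
> 3. For $l=R,R+1,\dots$, extend $\xi$ by Algorithm 2 for as long as coordinates are requested.
>
> **Output**: $\xi_1,\xi_2,\dots$, representing $\phi=\sum_n\xi_nu_n$.

No coordinate changes after step 2 is completed. The Fourier coefficients of $\phi$ with $|p|_\infty<2^l/3$ are linear functions of $\xi_{1:8^l}$. Hence, if $f$ depends on finitely many of them, our estimator of $\nu(f)$ is $f(\phi)$.

For $f$ defined on $\mathcal H^{-s}$ we use the single-term estimator of [26]. Put $f_0=0$ and $f_l=f(\sum_{n\le8^l}\xi_nu_n)$ for $l\ge1$. Draw $\mathsf L\ge1$ independently with probabilities $\mathsf q(l)\propto2^{-(1+s)l}$, and return
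$$\widehat{\nu(f)}=\frac{f_{\mathsf L}-f_{\mathsf L-1}}{\mathsf q(\mathsf L)}.\tag{2.7}$$

## 3 Theoretical Properties

This section states the guarantees for Algorithm 1. Their proofs are in Appendix A.

### 3.1 Assumptions

**(A1)** The target is the scalar model of Section 2.2 on the unit torus, with $\lambda>0$ and $\mu\in\mathbb R$.

**(A2)** Real arithmetic, comparisons, elementary functions, memory access and uniform random draws are exact and have unit cost.

### 3.2 Discussion of Assumptions

Assumption (A1) places no restriction on the strength of the interaction or the depth of the wells. Other torus sizes reduce to this one by rescaling space and the field, which changes $(\lambda,\mu)$.

Assumption (A2) is the usual model for exact simulation [8]. Integrals and the limits $W_n$ are not treated as oracles, and the cost of approximating them is counted. The algorithm is a finite program whose only inputs are $\lambda$ and $\mu$. We prove that suitable values of its constants, such as $C_*$ and $\theta$, exist, but we do not calculate them.

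### 3.3 Main Result and Implications

**Theorem 3.1.** *Assume (A1–2) and fix $\delta>0$. Algorithm 1 can be implemented so that the following hold.*

1. *The series $\sum_n\xi_nu_n$ converges almost surely in $\mathcal H^{-s}$ for every $s>1/2$, and its law is exactly $\nu$.*
2. *For every $n$, the expected cost of returning $\xi_{1:n}$ is at most*
$$C\,\Theta^C+C\,n^{1+\delta},$$
*where $C$ depends only on $\delta$.*

Writing down $n$ numbers costs $n$, so the dependence on resolution is optimal up to $n^\delta$.

**Corollary 3.2.** *Assume (A1–2), and let $f$ satisfy one of the following conditions.*

1. *$f\in L^2(\nu)$ depends on finitely many Fourier coefficients and can be evaluated at bounded cost.*
2. *$f$ is Lipschitz on $\mathcal H^{-s}$ for some $s>2$, and $f(\phi_\xi)$ can be evaluated at cost $\mathcal O(n\log n)$ for $\xi\in\mathbb R^n$.*

*Then the corresponding estimator of Section 2.4.4 is unbiased for $\nu(f)$, with finite variance and finite expected cost. Averaging independent copies gives mean square error $\epsilon^2$ at expected cost $\mathcal O(\epsilon^{-2})$.*

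**Remark 3.1.** At all levels $l\ge R$ the output satisfies $|\xi_n|\le\theta l^2$. After step 2 one therefore has a sure bound, in $\mathcal H^{-s}$ with $s>1/2$, on the part of the field not yet simulated.

## 4 Conclusion

We have shown that the three-dimensional Ginzburg–Landau field can be sampled exactly in the continuum, despite its singularity with respect to the free field. For the observables of Corollary 3.2, this gives the canonical Monte Carlo rate with no extrapolation in the lattice spacing.

We report no numerical experiments. The order of the expansion and the degree of the polynomial initial cost make a direct implementation unrealistic. Reducing them, for instance by replacing the initial exact draw with a coupled Langevin estimator as in [27], is a natural next problem. Infinite volume and vector-valued fields are not treated here.

## A Proofs

For $l\ge l_*$ we have $\Theta\le2^{l/4}$. By increasing $C_*$, we may use for $l\ge l_*$ any parameter-free inequality that holds for all large $l$.

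### A.1 Wavelet estimates

Let $u_n^*=(1-\Delta)^{1/2}\psi_n$, so that $\xi_n=\langle u_n^*,\phi_\xi\rangle$.

**Lemma A.1.** *For $n$ of level $l<L$ and every $s\ge0$,*
$$|u_n^L(x)|+4^{L-l}|u_n^L(x)-u_n(x)|+4^{-l}|u_n^*(x)|\le C2^{l/2}(1+2^l|x-x_n|)^{-s}.\tag{A.1}$$
*On $\Lambda_L$ we have $u_n^L=(1-\Delta_L)^{-1/2}e_n$, where $(e_n)_{n\le8^L}$ is an orthonormal basis of $L^2(\sigma_L)$ and $e_1=1$.*

*Proof.* The bound is trivial for $n=1$. With $h=2^{l-L}$,
$$2^lm_L(2^lp)=\chi(hp)\Big(4^{-l}+4h^{-2}\sum_i\sin^2(\pi hp_i)\Big)^{-1/2}.$$
For $1/3\le|p|_\infty\le4/3$ and $|h|\le1/2$, this is smooth in $(p,h)$, uniformly in $l$, and even in $h$. Hence the three terms in (A.1) are periodizations of rescaled functions from a bounded subset of Schwartz space. This proves the bound.

Let $e_n$ be the restriction to $\Lambda_L$ of $\psi_n$ after applying the multiplier $\chi(2^{-L}p)$. Its values are $2^{3L/2}$ times the coefficients of $\psi_n$ in the orthonormal scaling functions, so the $e_n$ are orthonormal. The other factor of $m_L$ is $2^L$-periodic and acts on restrictions as $(1-\Delta_L)^{-1/2}$. ∎

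Summing (A.1) over centres gives three facts.

**(W1)** If $n$ has level $l$, then $|\xi_n|\le C|\xi|_l$. If $\xi$ is supported on level $l$, then $|\xi|_l\le C\max_n|\xi_n|$.

**(W2)** The kernel $\Gamma_l(x,y)=\sum_{n\text{ of level }l}u_n^L(x)u_n^L(y)$, and each of its partial sums, is bounded by $C2^l(1+2^l|x-y|)^{-s}$. Since $\mathcal C_L(x-y)=\sum_{l<L}\Gamma_l(x,y)$ on $\Lambda_L$, we get $c_L\le C2^L$ and $b_L\le CL$. Hence $|a_L|\le C\lambda2^L$ for $L\ge l_*$.

**(W3)** For $\xi\in\mathbb R^n$ with $n\le8^{l+1}\le8^L$, we have $\phi^L_\xi=(1+\mathcal E)\phi_\xi$, where $\mathcal E=\sum_{i\le n}(u_i^L-u_i)\otimes u_i^*$. Both $\mathcal E$ and its adjoint have norm at most $C4^{l-L}$ on $L^\infty$.

Clearly $H_l(\xi)\le|\xi|_l$. Bernstein's inequality gives $H_l(\xi)\ge(1-C2^{-l})|\xi|_l-(6l+1)\log2$. Thus $\mathsf B_l$ is compact and convex, and
$$|\xi|_l\le H_l(\xi)+5l\qquad(\xi\in\mathsf B_l).\tag{A.2}$$
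By (W1) we can fix $\theta$ so that $|\xi_{1:n}|_l\le\frac54l^2$ whenever $\xi\in\mathsf A_{l+1}$ and $8^l\le n\le8^{l+1}$. Using $5/4<\sqrt2$, and (W1) again, we find an absolute $c_0>0$ with
$$\{|\xi|_l\le c_0l^2\}\subset\mathsf A_l\subset\mathsf B_l\qquad(l>l_*).\tag{A.3}$$

Finally, let $\vartheta_l\in\mathsf F_l$ have Fourier coefficients $\chi(p/(3\cdot2^l))$. Then $|\vartheta_l(x)|+2^{-l}|\nabla\vartheta_l(x)|\le C8^l(1+2^l|x|)^{-s}$, and
$$\phi=\vartheta_l*\phi=\int\vartheta_l(\cdot-y)\phi(y)\,\sigma_{l+2}(dy)\qquad(\phi\in\mathsf F_{l-1}).\tag{A.4}$$

### A.2 Bounds on the effective potentials

A *kernel* of degree $m\ge1$ is a finite signed measure $\mathsf k$ on the product of $m$ copies of $\mathbb T$. It defines the polynomial $\int\phi(y_1)\cdots\phi(y_m)\,d\mathsf k$. Set
$$\|\mathsf k\|_{l,s}=2^{lm/2}\max_{i,\square}\int_{y_i\in\square}\big(1+2^l\operatorname{diam}\{y_1,\dots,y_m\}\big)^s\,d|\mathsf k|,$$
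where $\square$ runs over the dyadic cubes of side $2^{-l}$. For a homogeneous polynomial $P$, let $\|P\|_{l,s}$ be the infimum of this quantity over kernels that represent $P$ on $\mathsf F_l$. For general $P$, discard the constant term and sum over degrees. Each cube has eight children, so in degree $m$
$$\|P\|_{l,s}\le2^{3-m/2}\|P\|_{l+1,s}.\tag{A.5}$$

Let $\zeta$ be a centred Gaussian field whose covariance $\Gamma$ is a partial sum of $\Gamma_l$. For boundedly many polynomials of bounded degree, the joint cumulant satisfies
$$\big\|\operatorname{cum}\big(P_1(\cdot+\zeta),\dots,P_q(\cdot+\zeta)\big)\big\|_{l+1,s}\le C\prod_i\|P_i\|_{l+1,s}.\tag{A.6}$$
Indeed, by Wick's theorem it is a finite sum of terms in which some arguments are paired through $\Gamma$, so that the graph on the $q$ kernels is connected. Choose a spanning tree, rooted at the kernel containing the variable restricted to $\square$. Bound the other covariances by $C2^l$. The diameter weight is at most the product of the weights of the kernels and tree edges. Now integrate from the leaves using (W2). Each pairing costs $C2^l$ and removes two arguments, which matches the normalization.

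The terms are multilinear in the kernels and covariances, so this argument also bounds differences.

**Lemma A.2.** *Fix $j\ge1$ and $s\ge0$. For $1\le l\le L<L'$ and $8^l\le n\le\min(8^{l+1},8^L)$,*
$$\|V^L_{n,j}\|_{l,s}\le Cl^C(\Theta2^{-l})^j,\qquad\|V^L_{n,j}-V^{L'}_{n,j}\|_{l,s}\le Cl^C(\Theta2^{-l})^j2^{(l-L)/2}.$$

*Proof.* It suffices to treat $n=8^l$. Other indices then follow from one cumulant expansion starting at $8^{l+1}$, by (A.1), (A.5) and (A.6).

*Orders one and two.* Put $\Sigma=\sum_{i<l}\Gamma_i$ and $G=\sum_{l\le i<L}\Gamma_i$. Let $h_2(x)=\phi(x)^2-\Sigma(x,x)$ and $h_3(x)=\phi(x)^3-3\Sigma(x,x)\phi(x)$. The addition formula for Hermite polynomials gives, up to constants,
$$V^L_{8^l,1}=\lambda\int\big(\phi(x)^4-6\Sigma(x,x)\phi(x)^2\big)\sigma_L(dx),\tag{A.7}$$
$$\begin{aligned}V^L_{8^l,2}=\mu\int\phi^2d\sigma_L+\lambda^2\iint\Big\{&-8Gh_3(x)h_3(y)-36G^2h_2(x)h_2(y)+24G^3(\phi(x)-\phi(y))^2\\&+48\big[(\Sigma+G)^3-G^3\big]\phi(x)^2\Big\}\sigma_L(dx)\sigma_L(dy).\end{aligned}$$
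Here $G$ and $\Sigma$ in the braces are evaluated at $(x,y)$. The last two terms combine the counterterm $b_L$ with the cumulant term $-48G^3\phi(x)\phi(y)$.

The first bound is immediate for (A.7) and the $\mu$ term. In the double integral, expand in the $\Gamma_i(x,y)$ and group the products by their highest level $i$. For any $s'$, the group in $G^q$ is bounded by $C2^{qi}(1+2^i|x-y|)^{-s'}$. The group in the last term has the same bound with $2^{2i+\min(i,l)}$ in place of $2^{qi}$.

In the third term, write $\phi(x)-\phi(y)$ using $\phi=\vartheta_{l+1}*\phi$. Each difference then gains a factor $2^l|x-y|$. Since $\int(1+2^i|x-y|)^{-4}\sigma_L(dy)\le C8^{-i}$, the four groups have norms at most $C\lambda^2$ times
$$4^{-i},\qquad2^{-l-i},\qquad4^{-i},\qquad4^{-l}\min(1,2^{l-i}),$$
respectively. The first three occur only for $i\ge l$. Summing over $i$ gives $C\lambda^2l4^{-l}$.

For the difference we may assume $l\le L-4$, since otherwise the first bound suffices. Groups with $i>L-4$ contribute at most $C\lambda^24^{-l}2^{l-L}$. Every other integrand, including those of the single integrals, is in each variable a sum of products of at most five elements of $\mathsf F_{L-4}$. Both grid measures can therefore be replaced by Lebesgue measure.

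By (A.1), changing $u_n^L$ to $u_n^{L'}$ now gains a factor $4^{l-L}$ in (A.7) and $4^{\max(i,l)-L}$ in group $i$. Summation proves the second bound.

*Orders $j\ge3$.* Integrating out level $l$ writes $V^L_{8^l,j}$ as the expectation of $V^L_{8^{l+1},j}(\cdot+\zeta)$, plus joint cumulants of lower orders whose sum is $j$. The degree-$m$ part of the expectation is the original degree-$m$ part, plus contributions from higher degrees.

Induct upwards in $j$ and downwards in $m$. By (A.5) and (A.6), the norm $v_l$ of the degree-$m$ part satisfies
$$v_l\le2^{3-m/2}v_{l+1}+Cl^C(\Theta2^{-l})^j,\qquad v_L=0.$$
As $m\ge2$, we have $2^{3-m/2}\le2^{j-1}$, and iteration gives the first bound.

The difference obeys the same recursion, with an extra factor $2^{(l-L)/2}$ in the source term. Its value at $l=L$ is controlled by the first bound. Iterating and using $\sum_{i\ge l}i^C2^{(l-i)/2}\le Cl^C$ finishes the proof. ∎

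The polynomials thus converge on $\mathsf F_l$ as $L\to\infty$, and the bounds and identity (2.3) pass to the limit. Summing over cubes and using (W3), we also obtain
$$|W_n^L(\xi)-W_n(\xi)|\le C8^l2^{(l-L)/2}\tag{A.8}$$
when $l_*\le l<L$, $8^l\le n\le8^{l+1}$ and $|\xi|_l=\mathcal O(l^2)$.

### A.3 Small fields

Put $\tau_l=2^{-14l}$.

**Lemma A.3.** *Let $l_*\le l<L\le\infty$ and $\xi\in\mathsf A_{l+1}$. Then $|D_n^L(\xi_{1:n-1},\xi_n)|\le1/4$ for each $n$ of level $l$, and $|w_l^L(\xi)-1|\le\tau_l$.*

*Proof.* Fix $n$, and let $\phi=\phi^L_{\xi_{1:n-1}}$ or $\phi=0$. Then $\|\phi\|_\infty\le C2^{l/2}l^2$. Put
$$d_j(t)=V^L_{n,j}(\phi+tu_n^L)-V^L_{n,j}(\phi).$$
Every term of $d_j$ contains a factor $u_n^L$, and $\sum_\square\sup_\square|u_n^L|\le C2^{l/2}$. By Lemma A.2, the coefficients of $d_j$ are therefore bounded by $Cl^C2^{-3jl/4}$. Hence $|\sum_{j\le40}g^jd_j(t)|\le1/4$ for $|t|\le r_l$ and complex $|g|\le2^{l/2}$. This proves the first claim.

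It also shows that
$$g\mapsto\log\int_{|t|\le r_l}\exp\Big\{-\sum_{j\le40}g^jd_j(t)\Big\}\gamma(dt)$$
is holomorphic and bounded by one on that disc. By Cauchy's estimate, its value at $g=1$ differs from its Taylor polynomial of order 40 by at most $C2^{-20l}$. Replacing the truncated Gaussian moments in this polynomial by full moments changes it by at most $Ce^{-r_l^2/4}$.

By (2.3), the difference of the resulting polynomials for the two choices of $\phi$, at $g=1$, is exactly $W_n^L(\xi_{1:n-1},0)-W^L_{n-1}(\xi_{1:n-1})$. Each summand of (2.4) is thus at most $C2^{-20l}$ in absolute value. There are $7\cdot8^l$ of them. ∎

### A.4 Large fields

In this section $l>l_*$ and $l+\log_2l\le L\le\infty$. We write $S,H,M,T,Q,\kappa$ for $S_l^L,H_l,M_l,T_l,Q_l,\kappa_l$.

**Lemma A.4.** *There is an absolute $c_1>0$ such that, whenever $c_0l^2/2\le|\xi|_l\le2l^2$,*
$$|\xi-M\nabla S(\xi)|_l\le|\xi|_l-c_1l^2.$$

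*Proof.* Write $\phi=\phi_\xi$ and $\rho=2^{l/2}l^2$, so that $\kappa=48\lambda\rho^2$. We first show that $\partial_nW^L_{8^l}(\xi)=\langle u_n,F\rangle$ for a function $F$ with
$$\|F-4\lambda\phi^3\|_\infty\le C\lambda\rho^3l^{-2}.\tag{A.9}$$

In (A.7) we may use Lebesgue measure. Its gradient at $\phi^L_\xi$ is $4\lambda(\phi^L_\xi)^3$, up to an error $C\lambda2^l\rho=C\lambda\rho^3l^{-4}$.

By Lemma A.2, the derivative of the higher orders is represented on $\mathsf F_l$ by a measure of variation at most $Cl^C\Theta^22^{-5l/2}$ on each cube. Convolving it with $\vartheta_{l+1}$ gives a representing function bounded by
$$Cl^C\Theta^22^{l/2}\le Cl^C2^{-l/4}\lambda\rho^3.$$
Finally, use $\phi^L_\xi=(1+\mathcal E)\phi$ and $u_n^L=(1+\mathcal E)u_n$. By (W3), this changes the gradient by a relative amount $C4^{l-L}\le Cl^{-2}$. This proves (A.9).

Let $\mathcal P=\sum_{n\le8^l}u_n\otimes u_n^*$ and
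$$\mathcal G=(1-\mathcal P)(1-\Delta)^{-1}=\sum_{n>8^l}u_n\otimes u_n.$$
By (A.1), their norms on $L^\infty$ are at most $Cl$ and $C4^{-l}$. The resolvent $Q$ has norm at most one, by the maximum principle, and $Q=\kappa(1-\Delta)^{-1}(1-Q)$.

The field of a vector $My$ is $\mathcal P(1-Q)\phi_y$. The field of $\nabla S(\xi)$ is $\phi+((1-\Delta)^{-1}-\mathcal G)F$. With $f=\phi-F/\kappa$, the field of $\xi-M\nabla S(\xi)$ is therefore
$$\mathcal PQf+\mathcal P(1-Q)\mathcal GF=Qf-\kappa\,\mathcal G(1-Q)f+\mathcal P(1-Q)\mathcal GF.$$
The last two terms are bounded by $Cl\kappa4^{-l}\rho\le Cl^52^{-3l/4}\rho$.

The odd function $t\mapsto t-4\lambda t^3/\kappa=t-t^3/(12\rho^2)$ is increasing on $[-2\rho,2\rho]$. So (A.9) gives
$$\|Qf\|_\infty\le\|\phi\|_\infty-\frac{\|\phi\|_\infty^3}{12\rho^2}+C\rho l^{-2}.$$
Since $\|\phi\|_\infty\ge c_0\rho/2$, the claim holds with $c_1=c_0^3/200$. ∎

**Lemma A.5.** *We have $0\le J^L_{l,m}\le\tau_l^m$, and for bounded measurable $f$,*
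$$\pi_l^L(f)=\sum_{m\ge0}\int_{\mathsf A_l}f(T^m\xi)J^L_{l,m}(\xi)\,\pi_l^L(d\xi).\tag{A.10}$$
*In particular, $\pi_l^L(\mathsf B_l\setminus\mathsf A_l)\le2\tau_l$.*

*Proof.* The map $M^{-1}T$ is the gradient of a smooth strongly convex function, so $T$ is a diffeomorphism of $\mathbb R^{8^l}$.

Let $v(x)=2^{-l/2}(u_n(x))_{n\le8^l}$, whose Euclidean norm is at most $C$ by (W2). The gradient and Hessian of $H$ are the mean and covariance of a random vector of the form $\pm v(x)$. Hence
$$|\nabla H(\xi)\cdot y|\le|y|_l,\qquad|T\xi-\xi|_l\le C,\qquad0\le\log\det\nabla T\le\operatorname{tr}(M\nabla^2H)\le C.$$
Convexity and $H(0)=0$ give $H(T\xi)\ge H(\xi)$ and $\nabla H(\xi)\cdot\xi\ge H(\xi)$.

Suppose that $T\xi\in\mathsf B_l\setminus\mathsf A_l$. Then $\xi\in\mathsf B_l$. The segment $\xi_t=\xi+tM\nabla H(\xi)$, $0\le t\le1$, satisfies the hypothesis of Lemma A.4, by (A.2) and (A.3). Therefore
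$$\begin{aligned}\frac d{dt}S(\xi_t)&=\nabla H(\xi)\cdot\xi_t-\nabla H(\xi)\cdot\big(\xi_t-M\nabla S(\xi_t)\big)\\&\ge H(\xi)-|\xi_t|_l+c_1l^2\ \ge\ c_1l^2-5l-C.\end{aligned}$$
So $S(T\xi)-S(\xi)\ge c_1l^2/2$, and $e^{S(\xi)-S(T\xi)}\det\nabla T(\xi)\le\tau_l$. Multiplying along an orbit bounds $J^L_{l,m}$.

The backward orbit of any $y\in\mathsf B_l$ stays in $\mathsf B_l$. Until it enters $\mathsf A_l$, each step lowers $S$ by at least $c_1l^2/2$. Since $S$ is bounded on $\mathsf B_l$, the orbit does enter $\mathsf A_l$. Thus $y=T^m\xi$ for exactly one pair $(m,\xi)$ with $\xi\in\mathsf A_l$ and $T\xi,\dots,T^m\xi\in\mathsf B_l\setminus\mathsf A_l$. Changing variables for each $m$ gives (A.10). ∎

### A.5 Identification of the limit

Let $\mathsf G_{l,L}\subset\mathbb R^{8^L}$ be the set on which $\xi_{1:8^l}\in\mathsf B_l$ and $|\xi_n|\le r_i$ for every $n$ of level $i\ge l$. Since $\pi_L^L=\nu_L(\cdot\mid\mathsf B_L)$, iterating (2.5) gives
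$$\mathbb I_{\mathsf G_{l,L}}\nu_L\ \propto\ \Big(\prod_{i=l}^{L-1}w_i^L\Big)\cdot\big(\pi_l^LE_l^L\cdots E_{L-1}^L\big).\tag{A.11}$$
By Lemma A.3, the product of weights is $1+\mathcal O(\tau_l)$.

**Lemma A.6.** *For $l\ge l_*$ and $L\ge2l$, we have $\nu_L(\mathsf G_{l,L})\ge1-C(\tau_l+1/L)$. For each $n$, the laws of $\xi_{1:n}$ under $\nu_L$ and under $\pi_l$ converge in total variation to a common limit. Under the limiting law of the sequence, $\sum_n\xi_nu_n$ converges almost surely in $\mathcal H^{-s}$ for $s>1/2$, and has law $\nu$.*

*Proof.* We use Gaussian domination [11]. For a nearest-neighbour ferromagnet such as (2.1), on a periodic lattice of even side and with any common single-site potential, it states that
$$\nu_L\big(e^{\int f\phi\,d\sigma_L}\big)\le\exp\Big\{\tfrac12\int f(-\Delta_L)^{-1}f\,d\sigma_L\Big\}$$
for mean-zero $f$. Taking $f=t(1-\Delta_L)^{1/2}e_n$ gives
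$$\nu_L(e^{t\xi_n})\le e^{t^2}\qquad(n\ge2).\tag{A.12}$$

For $\xi_1=\int\phi\,d\sigma_L$, write $W=W^L_{8^L}$. Jensen's inequality and (W2) give
$$\nu_L(W)\le\gamma(W)\le C\lambda4^L,\qquad W\ge\tfrac\lambda2\xi_1^4-C\lambda4^L.$$
Hence $\nu_L(\xi_1^4)\le C4^L$.

Put $l'=L-\lceil\log_2L\rceil$. With probability at least $1-C/L$, we have $|\xi_1|\le2^{l'/2}L$ and $|\xi_n|\le L$ for all $n\ge2$. By (W1), this event is contained in $\mathsf G_{l',L}$.

For $l\le i<l'$, (A.11) shows that the law of $\xi_{1:8^{i+1}}$ under $\nu_L(\cdot\mid\mathsf G_{i+1,L})$ is at most $2\pi^L_{i+1}$. Lemma A.5 gives $\nu_L(\mathsf G_{i,L}\mid\mathsf G_{i+1,L})\ge1-4\tau_{i+1}$. Multiplying proves the first claim.

Using (A.11) again, the law of $\xi_{1:8^l}$ under $\nu_L$ is within $C(\tau_l+1/L)$ of $\pi_l^L$ in total variation. Also $\pi_l^L\to\pi_l$ by (A.8). Letting $L\to\infty$ and then $l\to\infty$ proves the second claim.

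In the limit, (A.12) gives $\mathbb E\xi_n^2\le2$ for $n\ge2$. By orthonormality and frequency support, any partial sum of $\xi_nu_n$ over level $l\ge1$ has squared $\mathcal H^{-s}$ norm at most
$$Y_l=C4^{-(1+s)l}\sum_{n\text{ of level }l}\xi_n^2,\qquad\mathbb EY_l\le C2^{(1-2s)l}.\tag{A.13}$$
So the series converges for $s>1/2$.

For large $L$, a fixed Fourier coefficient of the lattice field is a linear combination of a fixed finite set of the $\xi_n$. Its coefficients converge to the corresponding Fourier coefficients of the $u_n$. The series therefore has law $\nu$. ∎

### A.6 Evaluation of the potentials

**Lemma A.7.** *Let $l\ge l_*$, $8^l\le n\le8^{l+1}$, $|\xi|_l\le2l^2$ and $\eta\in(0,1)$. For each $\delta>0$, one can compute $W_n(\xi)$ to within $\eta$ at cost $C8^l(2^l/\eta)^\delta$. If $n>8^l$, one can compute $D_n(\xi_{1:n-1},\xi_n)$ to within $\eta$ at cost $C(2^l/\eta)^\delta$.*

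*Proof.* Take $L=\lceil8\log_2(2^l/\eta)\rceil+C$. By (A.8), it suffices to compute the quantities with superscript $L$. We do this without constructing the whole lattice $\Lambda_L$.

Put $\ell=\lceil2^{\delta'L}\rceil$, where $\delta'>0$ is small. Call an error *negligible* if it is $\mathcal O(\ell^{-s})$ for every $s$. Such errors remain negligible after multiplication by a fixed power of $2^L$. Call a computation *local* if it costs $\mathcal O(\ell^{C_0})$, with $C_0$ independent of $\delta'$. Note that $L=\mathcal O(\ell)$.

*Basic functions.* Up to a power of $2^i$, the function $\vartheta_i$ and the nonconstant $u_n^L$ of level $i$ have the form $\sum_zU(2^i(x-x_0+z))$. Here $U$ ranges over a bounded set of Schwartz functions, with explicit Fourier transforms supported in a fixed cube.

The value is negligible unless $2^i|x-x_0|\le\ell$. In that range we sum the Fourier series. If $2^i>4\ell$, we first replace the period $2^i$ of the periodization of $U$ by $4\ell$, at negligible error. The series then has $\mathcal O(\ell^3)$ terms.

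*Counterterms.* On $\Lambda_L$ we have $\mathcal C_L(x)=\sum_pm_L(p)^2e^{2\pi ip\cdot x}$. Split this into its constant term and the pieces selected by $\chi(2^{-i}p)-\chi(2^{1-i}p)$, $1\le i\le L+1$. Each piece has the form just described, so $c_L$ is computed locally.

For $b_L$, expand the cube. A product whose highest index is $i$ has frequencies at most $2^{i+1}$. We may therefore integrate it against $\sigma_{\min(L,i+2)}$, and only $\mathcal O(\ell^3)$ grid points contribute non-negligibly.

*Complete levels.* For $l<i\le L$ and $z\in\mathbb R^{\Lambda_{i+2}}$, consider the first 40 orders of
$$\bar V_i(z)=V^L_{8^i}\Big(\int\vartheta_i(\cdot-y)z_y\,\sigma_{i+2}(dy)\Big).$$
Regard their symmetric coefficient arrays as kernels on the grid. They are invariant under translations by $\Lambda_i$. By Lemma A.2, their norms $\|\cdot\|_{i,s}$ are bounded for every $s$.

Entries of diameter greater than $\ell2^{-i}$ are thus negligible in $\|\cdot\|_{i,0}$. Up to translation, the number of remaining entries is bounded by a fixed power of $\ell$. For $i=L$ they are computed locally from (2.2).

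By (A.4), $V^L_{8^{i+1}}(\phi)=\bar V_{i+1}(\phi|_{\Lambda_{i+3}})$ for $\phi\in\mathsf F_i$. Hence $\bar V_i$ is obtained from $\bar V_{i+1}$ by the Wick sums with covariance $\Gamma_i$, followed by substitution of $\vartheta_i$. After truncating all three arrays at range $\ell2^{-i}$, this is a local computation with negligible new error.

By the proof of (A.6) with $s=0$, this step is Lipschitz on the relevant bounded set, with an absolute constant $C_1$. Errors are amplified by at most $C_1^L$, so they remain negligible.

*The last level.* One more Wick sum, using the indices of level $l$ greater than $n$, gives an array on $\Lambda_{l+3}$ representing $V_n^L$ on $\mathsf F_l$. Its non-negligible entries near any given site are computed locally. The value of $\phi^L_\xi$ at a site is also computed locally: it has $\mathcal O(l\ell^3)$ non-negligible terms, and all coordinates are bounded by $C2^{l/2}l^2$.

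For $W_n^L$ we sum over $\mathcal O(8^l)$ sites. For $D_n^L$ we need only sites within $\mathcal O(\ell2^{-l})$ of $x_n$. Choosing $\delta'$ small, and then the constant in $L$ large, proves the lemma. ∎

The integrand of $z_n$ has bounded derivatives of every fixed order, by the proof of Lemma A.3. A composite quadrature rule of order at least $1/\delta$ therefore computes $z_n$, which is at least $1/2$, to within $\eta$ at cost $C(2^l/\eta)^{3\delta}$.

Approximations suffice for exact decisions, by the series method [8]. Suppose that a probability $\mathsf p$ can be computed to within $\eta$ at cost $B\eta^{-1/2}$. Draw one uniform variable, and take $\eta=2^{-i}$, $i=1,2,\dots$, until it is separated from $\mathsf p$. Stage $i+1$ is reached with probability at most $2^{1-i}$, so the expected cost is $\mathcal O(B)$. All acceptance tests involving limits or integrals are made in this way.

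### A.7 The initial draw

We use [10, Theorem 1.3]. It gives an exact sampler, of expected cost polynomial in the size of the graph, for Ising models whose couplings lie in a fixed compact subset of $(0,\infty)$ and whose external fields are nonzero and of one sign.

Two reductions extend it to our setting. A field equal to the reciprocal of the number of spins can be removed by rejection, with acceptance probability bounded below. An edge with coupling $\mathsf J>0$ and $\tanh\mathsf J\le1/2$ can be replaced by a path of $q=\lfloor\log_2(1/\tanh\mathsf J)\rfloor$ edges with $\tanh\mathsf J'=(\tanh\mathsf J)^{1/q}\in[1/4,1/2]$. Summing over the inner spins recovers the original model.

**Lemma A.8.** *One can sample $\pi_{l_*}$ exactly at expected cost $C\Theta^C$.*

*Proof.* Let $l=l_*$, $L=8l$ and $N=2^L$, so that $\Theta^{32}\le N\le C\Theta^{32}$. The unnormalized density (2.1) is
$$f(\phi)=\exp\Big\{N^{-1}\sum_{x\sim y}\phi_x\phi_y-\sum_x(\lambda N^{-3}\phi_x^4+\bar a\phi_x^2)\Big\},$$
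where the first sum is over edges and $|\bar a|\le1$.

Replace each site by $2m$ Ising spins, with $m=N^{40}$ and sum $2t_x$. For integers $|t|\le m$,
$$\binom{2m}{m+t}\Big/\binom{2m}m=\exp\Big\{-2\sum_{i=1}^{|t|}\operatorname{artanh}\frac{2i-1}{2m+1}\Big\}=e^{-k_2t^2-k_4t^4-\mathsf r(t)},$$
where $k_4=\frac43(2m+1)^{-3}$ and $k_2=2(2m+1)^{-1}-k_4/2$. The power series of $\operatorname{artanh}$ shows that $\mathsf r\ge0$, and that $\mathsf r(t)\le Ct^6/m^5$ for $|t|\le m/2$.

Put $h=(k_4N^3/\lambda)^{1/4}\in[m^{-3/4},Nm^{-3/4}]$, and give the spins the weight
$$\exp\Big\{N^{-1}h^2\sum_{x\sim y}t_xt_y+(k_2-\bar ah^2)\sum_xt_x^2\Big\}.$$
This is a ferromagnet with couplings in $[m^{-2},m^{-1}]$. It can be sampled at expected cost $N^C$, and $t$ then has mass function proportional to $f(ht)e^{-\sum_x\mathsf r(t_x)}$.

If $\|\phi\|_\infty>N^2$, then (W2) gives $f(\phi)\le\exp(C\lambda N^2-\lambda N^5/2)$. There are $(2m+1)^{N^3}$ values of $t$, and $t=0$ has weight one. So $\|ht\|_\infty\le N^2$ with probability at least $1/2$. Reject otherwise.

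Now form $\phi$ by adding independent uniform variables on $[-h/2,h/2]$ to the coordinates of $ht$. We have
$$\sum_x\mathsf r(t_x)\le CN^{15}m^{-1/2},\qquad|\log f(\phi)-\log f(ht)|\le CN^7h.$$
Both bounds are small. Accept with probability $f(\phi)e^{\sum_x\mathsf r(t_x)}/(2f(ht))\in[1/4,1]$. The result has law $\nu_L$ conditioned on a set containing $\{\|\phi\|_\infty\le N\}$, which in turn contains $\mathsf G_{l,L}$.

Compute the coordinates $\xi$, and reject unless $\xi\in\mathsf G_{l,L}$. By Lemma A.6 this test succeeds with probability at least $1/2$. Finally, accept with probability
$$\tfrac12\exp\{W^L_{8^l}(\xi_{1:8^l})-W_{8^l}(\xi_{1:8^l})\}\Big/\prod_{i=l}^{L-1}w_i^L.$$
This lies in $[1/4,1]$ by (A.8) and Lemma A.3. By (A.11), the accepted $\xi_{1:8^l}$ has law $\pi_l$.

The $W_n^L$ are polynomials of bounded degree in at most $N^3$ variables, so (2.3) computes them at cost $N^C$. Section A.6 covers the integrals and $W_{8^l}$. ∎

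### A.8 Proofs of the main results

*Proof of Theorem 3.1.* We may assume $\delta\le1/20$.

*The probabilities (2.6) are valid.* We have $\tau_l\le\alpha_l/8$. Lemma A.3 gives $\beta_lw_l\le1$ and $\mathsf p_0\in[1/4,3/4]$. Lemma A.5 gives $\mathsf p_m\le2^{m+1}\tau_l^m/\alpha_l\le1/2$ for $m\ge1$.

*Exactness.* Given the extension $\xi$, the kernel $K_l$ ends at $T_{l+1}^m\xi$ with probability $\beta_lw_l(\xi)J_{l+1,m}(\xi)$. For $m=0$ this includes the case of no correction. By (2.5) and (A.10),
$$\pi_lK_l=q_l\pi_{l+1}$$
for a constant $q_l$. Only a correction can reject, so $q_l\ge1-\alpha_l$. One trial of steps 1–2 succeeds with probability $\prod_{l\ge l_*}q_l\ge1/2$.

On $\{R\le l\}$, success and the first $8^l$ coordinates are settled when level $l$ is reached. Hence, for $8^l\ge n$ and measurable $\mathsf U\subset\mathbb R^n$,
$$\Big|\mathbb P(\text{success},\ \xi_{1:n}\in\mathsf U)-\pi_l(\xi_{1:n}\in\mathsf U)\prod_{i=l_*}^{l-1}q_i\Big|\le2^{-13l}.$$
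Let $l\to\infty$ and apply Lemma A.6. This proves part 1.

*Cost.* By Lemmas A.3 and A.7, applying $E_l$ has expected cost $C8^l2^{\delta l}$.

The values of the $u_n$ on $\Lambda_{2l}$ and the entries of $M_l$ are finite Fourier sums. Thus $H_l$, $T_l$ and $\det\nabla T_l$ can be evaluated exactly at cost $C2^{12l}$.

To compute $\mathsf p_m$ to within $\eta$, it suffices to compute each summand of (2.4), and two values of $S_{l+1}$, to within a small multiple of $2^{-16l}\eta$. By Section A.6, the total cost is at most $C(m+1)2^{12l}\eta^{-1/2}$. A correction therefore has expected cost $C2^{12l}$.

By Lemma A.8, the expected cost of one trial is at most
$$C\Theta^C+C\sum_{l\ge l_*}\mathbb P(R>l)2^{12l}\le C\Theta^C.$$
By Wald's identity, repeating trials at most doubles this bound. Step 3 has expected cost at most $C\sum_{l:\,8^l<n}8^l2^{\delta l}\le Cn^{1+\delta}$. This proves part 2. ∎

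*Proof of Corollary 3.2.* The first case is immediate.

In the second case, the successful trial has $\mathbb P(R>l)\le2^{1-13l}$ for $l\ge l_*$, and $|\xi_1|\le2R^22^{R/2}$ by (A.2). So $\xi_1$, and hence $f_1$, is square integrable.

By (A.13), $\mathbb E(f_l-f_{l-1})^2=\mathcal O(2^{(1-2s)l})$. The expectations of these differences are absolutely summable and telescope to $\nu(f)$, so (2.7) is unbiased. Its second moment and expected cost are bounded by multiples of
$$\sum_l2^{(2-s)l}\qquad\text{and}\qquad\Theta^C+\sum_l2^{(2+3\delta-s)l}.$$
Both are finite when $3\delta<s-2$. ∎

## B Algorithms

These are the two subroutines of Algorithm 1. Their acceptance tests use the series method of Section A.6.

> **Algorithm 2: Sampling from the kernel $E_l$.**
>
> 1. **Input**: $l$ and $\xi\in\mathsf B_l$.
> 2. For $n=8^l+1,\dots,8^{l+1}$, draw standard normal variables $t$ until one is accepted, with probability $\frac12\mathbb I\{|t|\le r_l\}e^{-D_n(\xi_{1:n-1},t)}$. Set $\xi_n=t$.
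> 3. **Output**: $\xi\in\mathsf A_{l+1}$.

> **Algorithm 3: Correction after level $l$.**
>
> 1. **Input**: $l$ and $\xi\in\mathsf A_{l+1}$.
> 2. Draw $m\ge0$ with probability $2^{-m-1}$.
> 3. Compute $T_{l+1}\xi,\dots,T^m_{l+1}\xi$. Reject if any of these lies outside $\mathsf B_{l+1}\setminus\mathsf A_{l+1}$.
> 4. **Output**: $T^m_{l+1}\xi$ with the probability $\mathsf p_m$ of (2.6), and a rejection otherwise.
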